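# Falsifiability and the Incentive to Misreport

Claude

*Autonomous unpublished manuscript*

**Abstract** Olszewski and Sandroni showed that an ignorant maxmin expert can secure almost as much as an informed expert under the falsification contract. We extend this result to every bounded contract in their model under which each informed expert has an optimal announcement. Theories may be unrestricted, confined to a closed convex class, or required to be falsifiable. More generally, on these classes the worst-case reward for knowledge is at most the largest gain from misreporting per unit of total variation distance, and the constant in this bound is best possible. Among bounded contracts with optimal announcements, the known asymmetry between refutation and verification can be reversed. If the only requirement on theories is to give probability one to a given Borel set of paths, refutation cannot reward knowledge, and verification can do so exactly when that set is not σ-compact.

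&nbsp;

For Karl R. Popper (1968), a theory earns scientific standing by forbidding something. Wojciech Olszewski and Alvaro Sandroni (2011), henceforth OS, asked whether this demand protects a tester, Alice, from an ignorant but strategic expert, Bob. Their central result is that it does not. If Alice pays for a falsifiable theory and fines Bob when it is falsified, Bob can draw a theory at random so that the fine is unlikely on every data sequence.

OS then considered other contracts. When theories are unrestricted, contracts that reward good performance (verification) also fail. However, some contracts that punish bad performance (refutation) separate informed from uninformed experts. OS concluded that refutation is the better guide to empirical research.

Their successful contract makes honesty only approximately optimal. In fact, some informed experts have no optimal announcement at all. This paper shows that the defect cannot be repaired.

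Call the difference between the payoffs that an informed and an uninformed expert can guarantee the *premium* of a contract. It is the most Bob would pay to become informed. Suppose that theories are unrestricted, lie in a closed convex class, or must be falsifiable. We show that if total payoffs are bounded and every informed expert has an optimal announcement, then the premium is zero. Transfers may have either sign, continue forever without discounting, and depend on the entire theory. The falsification result of OS is the special case of one contract.

The result also has a quantitative form. If an informed expert never gains more than $\eta$ times the size of his lie, measured in total variation, then the premium is at most $\eta$. A variant of the OS refutation contract comes arbitrarily close to this bound.

We then turn to other restrictions on theories, keeping the requirement that optimal announcements exist. Suppose first that Alice judges a theory admissible by what it forbids, and always admits theories that forbid more. Then no contract with payoffs in $[0,1]$ has a larger premium than plain falsification. Suppose instead that she knows only that the data lie in a given Borel set. Then refutation contracts have no premium, and verification contracts can have one if and only if the set is not a countable union of compact sets.

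Finally, we answer a question left open by OS about verification contracts for falsifiable theories.

**Related literature**

Dean P. Foster and Rakesh V. Vohra (1998) showed that an ignorant forecaster can pass the calibration test. Later impossibility results rely on continuity properties of payoffs, or on the test disregarding part of the theory (Olszewski and Sandroni 2007, 2008; Eran Shmaya 2008). Peter D. Grünwald and A. Philip Dawid (2004) prove related minmax theorems for scoring rules under semicontinuity or similar regularity conditions. Our contracts need not be semicontinuous in either direction.

Eddie Dekel and Yossi Feinberg (2006) and Olszewski and Sandroni (2009) construct nonmanipulable tests that pass the truth with probability one. Honesty is optimal under these tests, so optimal announcements alone cannot yield our conclusion. We use in addition that a contract's payoff is a convergent sum of transfers made at finite dates.

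Moshe Babaioff et al. (2011) and Luciano Pomatto (2021) study restrictions on theories that make screening possible. Mark Whitmeyer and Kun Zhang (2026) obtain screening when expertise is an ability to acquire information.

The idea that attainment of suprema can replace compactness in a minmax theorem appears in Stephen Simons (1972), in connection with James's theorem. Our Lemma A1, which handles countably many processes, belongs to that tradition. It uses the random perturbations of James Hannan (1957) and the variational principle of Ivar Ekeland (1974). Our main step is Lemma A2, which passes from countable sets to classes containing uncountably many mutually singular processes. Ron Holzman (2025) identifies the game of naming the larger number as the obstruction to minmax theorems in win-lose games. Matthew O. Jackson (1992) criticizes mechanisms that rely on such games.

**Motivating Idea: Naming the Larger Number**

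Alice sees one swan each day. Let $\tau$ be the date of the first nonwhite swan, with $\tau=\infty$ if there is none. Every theory has a deadline $m$ for which it deems the event $m<\tau<\infty$ unlikely. The refutation contract of OS fines Bob if this event occurs. An informed expert is rarely fined. An uninformed expert may randomize his deadline, but a sufficiently late $\tau$ exceeds it with high probability.

In effect, Bob and Nature each name a number, and the larger number wins. Consider an informed expert who knows that $\tau$ is geometrically distributed. Whatever he announces, he would do better by announcing a theory with a later deadline. Alice could give him an optimal choice by offering the deadline $m=\infty$, but the uninformed expert would take it too.

Alice has many subtler options. She could charge for late deadlines, add rewards for accuracy, or impose fines and later refund them. Proposition 1 covers all such schemes with bounded total payoffs.

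## I. Basic Definitions

We use the model of OS. The outcome set $S$ is finite, with $n\geq2$ elements, and $\Omega=S^\infty$ is the set of paths. We write $s_t$ for the first $t$ outcomes of a path $s$, $C(h)$ for the set of paths extending a finite history $h$, and $P(h)=P(C(h))$. The set $\Delta(\Omega)$ of processes carries the weak\* topology. We also use the total variation distance
$$\|P-Q\|=\sup_A|P(A)-Q(A)|.$$
The point mass at $s$ is $\delta_s$, and $\lambda$ is the process with independent uniform outcomes.

A *theory* $f$ assigns a distribution on $S$ to each finite history, and so induces a process $P_f$. Theories carry the topology of pointwise convergence. The theory $f_P$ consists of the conditional probabilities of $P$, with uniform forecasts after null histories. The paths that never contradict $f$ form the compact set
$$K(f)=\operatorname{supp}P_f=\{s:P_f(s_t)>0\text{ for all }t\}.$$
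A theory, or its process, is *falsifiable* if each finite history has an extension of probability zero. Equivalently, $K(f)$ is nowhere dense.

A *class* is a nonempty Borel set $\Theta\subseteq\Delta(\Omega)$. The true process belongs to $\Theta$, and Bob must announce a theory in $\mathcal A=\{f:P_f\in\Theta\}$ before any data are seen.

**Definition 1.** *A contract specifies a transfer $u(f,h)$ to Bob, Borel in $f\in\mathcal A$, for each finite history $h$. The partial sums $U_t(f,s)=\sum_{j=0}^tu(f,s_j)$ must converge, for all $f$ and $s$, to a bounded function $U(f,s)$.*

A contract is *normalized* if $0\le U\le1$. It is a *verification contract* if all transfers after date zero are nonnegative, and a *refutation contract* if they are all nonpositive.

Let $\pi(f,P)=E^PU(f,s)$. For a randomization $\zeta\in\Delta(\mathcal A)$, let $\pi(\zeta,P)=E^\zeta\pi(f,P)$. An uninformed expert evaluates $\zeta$ by its worst case. His payoff and his value are
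$$V(\zeta)=\inf_{P\in\Theta}\pi(\zeta,P),\qquad w=\sup_{\zeta\in\Delta(\mathcal A)}V(\zeta). \tag{1}$$

An informed expert knows $P$ and follows a *reporting rule*, which is any map $b:\Theta\to\mathcal A$. We do not require $b$ to be measurable. The rule guarantees him
$$v(b)=\inf_{P\in\Theta}\pi(b(P),P). \tag{2}$$
The *premium* under $b$ is $v(b)-w$. *Truth-telling* is the rule $b(P)=f_P$.

**Definition 2.** *Let $\eta\ge0$. A reporting rule $b$ is $\eta$-stable if*
$$\pi(b(Q),P)\le\pi(b(P),P)+\eta\|P-Q\|\quad\text{for all }P,Q\in\Theta. \tag{3}$$

A contract is *solvable* if $\pi(\cdot,P)$ has a maximizer in $\mathcal A$ for every $P\in\Theta$. Any rule that selects maximizers is $0$-stable and guarantees
$$v=\inf_{P\in\Theta}\max_{f\in\mathcal A}\pi(f,P).$$
The premium of a solvable contract means $v-w$, which is always nonnegative. A contract is *truthful* if $f_P$ is always a maximizer. It is *strictly truthful* if, in addition, every maximizer induces $P$.

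## II. Misreporting and Strategic Randomization

Our main result places no restriction on the signs or timing of transfers.

**Proposition 1.** *Let $\Theta$ be either a closed convex class or the class of falsifiable processes. For any contract, any $\eta$-stable reporting rule $b$, and any $\rho>0$, there is a randomization $\bar\zeta\in\Delta(\mathcal A)$ such that*
$$V(\bar\zeta)>v(b)-\eta-\rho. \tag{4}$$
*Thus the premium under $b$ is at most $\eta$. In particular, every solvable contract has premium zero.*

Closed convex classes include the unrestricted class $\Delta(\Omega)$ and the class of exchangeable processes. The unrestricted and falsifiable classes contain all point masses, so for them the guarantee holds on every path.

The falsification contract of OS pays $u$ for a falsifiable theory and charges $d$ if it is contradicted. It is truthful on the falsifiable class, with $v=u$. Hence (4) gives $V(\bar\zeta)>u-\rho$, which is their Proposition 1. Their Proposition 3 says that verification contracts cannot induce Bob to become informed at any positive cost. Our result gives the same conclusion for all solvable contracts.

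The bound cannot be improved.

**Proposition 2.** *Let $\Theta$ be the unrestricted, exchangeable, or falsifiable class. For any $\eta>0$ and $\rho>0$, there is a refutation contract under which truth-telling is $\eta$-stable and has a premium of at least $\eta-\rho$.*

On these three classes, then, the supremum of the premium under $\eta$-stable reporting is exactly $\eta$. If Alice wants an honest expert to spend $c$ on research, she must accept gains from lying at a rate of at least $c$.

### A. Intuition behind Proposition 1

For simplicity, take a solvable contract. The argument has three steps.

First, suppose Bob fears only countably many processes $Q_1,Q_2,\ldots$. He looks for weights on them that make an informed expert's payoff nearly as low as possible. Adding weight to any $Q_i$ then cannot lower that payoff much. By the envelope theorem, the optimal announcement at these weights does well against each $Q_i$. A random perturbation of the weights supplies the required derivatives, and it is also Bob's randomization.

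Second, on a closed convex class, a payoff that Bob can secure against each countable subset can be secured against the whole class. This is true of every contract, solvable or not. Bob chooses his strategy in infinitely many stages. At stage $k$, a finite lottery ensures that his highest account balance from date $k$ onward is satisfactory in expectation. By compactness this involves only finitely many dates, so it survives small changes of strategy. He makes these changes at later stages, staying within a set of strategies that always leaves him enough freedom. Since the balance converges, its highest value from date $k$ onward decreases to his total payoff.

Third, the falsifiable class is neither closed nor closed under countable mixtures. Bob first draws a nowhere dense compact set that is likely to contain the path, as in OS. He then applies the first two steps to the processes carried by that set.

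### B. Extension of Proposition 1 to Other Standards of Falsifiability

Alice might make a different demand on what a theory forbids. Call a class $\Theta$ a *standard* if $P\in\Theta$ and $\operatorname{supp}Q\subseteq\operatorname{supp}P$ imply $Q\in\Theta$. The falsifiable class is one example.

The *normalized falsification contract* pays $1$ at date zero and takes it back if the theory is contradicted. It is truthful, with $v=1$. Its value to the uninformed expert is
$$\kappa(\Theta)=\sup_{\nu\in\Delta(\mathcal A)}\ \inf_{P\in\Theta}\int P(K(f))\,d\nu(f). \tag{5}$$

**Proposition 3.** *Let $\Theta$ be a standard. For any normalized contract and any $\eta$-stable rule $b$,*
$$w\ge\kappa(\Theta)\,(v(b)-\eta). \tag{6}$$
*Consequently, the largest premium of a normalized solvable contract is $1-\kappa(\Theta)$, and the normalized falsification contract attains it.*

Once the standard is fixed, no solvable method of evaluating theories improves on Popper's. For example, let $\alpha\in[0,1]$ and require each theory to forbid at least a fraction $\alpha$ of all paths:
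$$\Theta_\alpha=\{P:\lambda(\operatorname{supp}P)\le1-\alpha\}.$$
We show in the Appendix that $\kappa(\Theta_\alpha)=1-\alpha$. The largest premium is therefore exactly $\alpha$.

### C. The Scope of Proposition 1

OS say that a contract *screens* if every informed expert obtains a positive payoff and the uninformed expert does not. This is weaker than having a positive premium, because the informed payoffs may have infimum zero. With unrestricted theories, even the contract that ignores the theory and pays $1/\tau$, or $1$ if $\tau=\infty$, screens in this sense. Proposition 1 does not exclude such boundary cases. It says that on its classes a solvable contract can screen only if $v=0$. Any positive participation cost would then drive some informed experts away.

Convergence of the transfers also matters. Our proof remains valid if $U$ is a bounded function defined as $\limsup_tU_t$. The result is false for $\liminf_tU_t$, as Remark A1 shows.

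## III. Verification and Refutation Revisited

Proposition 6 of OS shows that, on any class, a screening contract can be replaced by a screening refutation contract. For solvable contracts with a positive premium, the ranking can be the opposite.

### A. Refutation Contracts

For refutation contracts, the bound of Proposition 1 needs no topological closedness.

**Proposition 4.** *Let $\Theta$ be a class that contains all countable mixtures of its elements. For any refutation contract, the premium under an $\eta$-stable rule is at most $\eta$. In particular, every solvable refutation contract has premium zero.*

### B. Verification Contracts

Suppose Alice knows only that the path lies in a nonempty Borel set $X$. The relevant class is $\Delta(X)=\{P:P(X)=1\}$, to which Proposition 4 applies. Recall that $X$ is *σ-compact* if it is a countable union of compact sets.

**Proposition 5.** *Let $\Theta=\Delta(X)$, where $X\subseteq\Omega$ is nonempty and Borel.*

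*(i) If $X$ is σ-compact, then for any contract the premium under an $\eta$-stable rule is at most $\eta$.*

*(ii) If $X$ is not σ-compact, some normalized truthful verification contract has premium $1$. There are also normalized strictly truthful verification contracts with premium arbitrarily close to $1$.*

For example, suppose it is known that nonwhite swans will never stop appearing. The set of such paths is a dense $G_\delta$ with dense complement, so by Baire's theorem it is not σ-compact. Here a truthful verification contract achieves the largest possible normalized premium, while no solvable refutation contract has any premium.

### C. Verification of Falsifiable Theories

OS ask whether their Propositions 2 and 3 remain true when theories must be falsifiable (footnote 15 of the December 2009 version). The former says that verification contracts cannot screen. The latter says that they cannot induce costly information acquisition. The latter remains true and the former does not.

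**Proposition 6.** *Let $\Theta$ be the falsifiable class.*

*(i) Every verification contract, solvable or not, satisfies $w=\inf_{P\in\Theta}\sup_{f\in\mathcal A}\pi(f,P)$. Hence Bob prefers not to become informed at any positive cost.*

*(ii) There is a strictly truthful verification contract with $\pi(f,P_f)>0$ for every $f\in\mathcal A$ and $V(\zeta)<0$ for every $\zeta\in\Delta(\mathcal A)$.*

The contract in (ii) scores Bob against a mixture of permitted processes that is not itself permitted. This is the device behind the positive results of Babaioff et al. (2011).

## IV. Conclusion

The failure of the falsification contract is shared by every bounded contract under which informed experts have optimal announcements, whether theories are unrestricted, confined to a closed convex class, or required to be falsifiable. On these classes the reward for knowledge is bounded by the rate at which lying pays. Other restrictions on theories can restore a reward without creating a motive to lie. Under any standard, falsification is then the best normalized solvable contract. When the data are known to lie in a Borel set that is not σ-compact, truthful verification succeeds although solvable refutation fails.

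## APPENDIX

### A. Preliminaries

We use four published results. Theorem numbers refer to Alexander S. Kechris (1995).

**Selection** (Jankov–von Neumann; 18.1 and 21.10). Let $Y$ and $Y'$ be standard Borel spaces, and let $\Gamma\subseteq Y\times Y'$ be Borel with a nonempty section at each $y\in Y$. There is a universally measurable map $\sigma$ with $(y,\sigma(y))\in\Gamma$ for all $y$.

**Change of topology** (13.1 and 13.11). Given countably many real Borel functions on a Borel subset of a Polish space, the subset has a Polish topology, with the same Borel sets, that makes them all continuous.

**Hurewicz's theorem** (21.18). A Borel set $X\subseteq\Omega$ that is not σ-compact has a relatively closed subset homeomorphic to $\mathbb N^{\mathbb N}$.

**Ekeland's principle** (Ekeland 1974). Let $H$ be continuous and bounded below on a complete metric space with metric $d$. For each $\varepsilon>0$ there is an $x$ such that $H(y)\ge H(x)-\varepsilon d(x,y)$ for all $y$.

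We also use the following elementary case of the minmax theorem of Ky Fan (1953).

**Finite mixing.** Let $\Lambda\subseteq\Delta(\Omega)$ be nonempty, compact and convex. Suppose that at each point of $\Lambda$, some member of a given family of continuous affine functions exceeds $c$. Then some finite convex combination of its members exceeds $c$ throughout $\Lambda$.

Indeed, finitely many members $\phi_1,\ldots,\phi_r$ suffice by compactness. The image of $\Lambda$ under $(\phi_1,\ldots,\phi_r)$ is compact, convex and disjoint from $(-\infty,c]^r$. A strictly separating hyperplane gives the weights.

Now fix a contract. Give $\mathcal A$ a Polish topology, with the same Borel sets, in which every $u(\cdot,h)$ is continuous. Then $Z=\Delta(\mathcal A)$ is Polish in the weak topology, and we fix a complete metric on it.

Let $\hat U_t$ be $U_t$ truncated to a fixed compact interval containing the range of $U$. For $m\ge k$, put
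$$W_{k,m}=\max_{k\le t\le m}\hat U_t,\qquad W_k=\sup_{t\ge k}\hat U_t.$$
Define $\pi_{k,m}$ and $\pi_k$ as $\pi$ was defined, with these functions in place of $U$. Since $W_{k,m}$ depends only on the first $m$ outcomes,
$$\pi_{k,m}(\zeta,P)=\sum_{h\in S^m}P(h)\int W_{k,m}(f,h)\,d\zeta(f).$$
Thus $\pi_{k,m}$ is continuous on $Z\times\Delta(\Omega)$. Bounded convergence gives
$$\pi_{k,m}\uparrow\pi_k\ \text{ as }m\to\infty,\qquad \pi_k\downarrow\pi\ \text{ as }k\to\infty. \tag{A1}$$

### B. Proof of Propositions 1 and 3

**Lemma A1.** *Let $b$ be $\eta$-stable, and suppose that all countable mixtures of $Q_1,Q_2,\ldots$ belong to $\Theta$. For every $c<v(b)-\eta$ there is a $\zeta\in Z$ with $\pi(\zeta,Q_i)\ge c$ for all $i$.*

*Proof:* Put $a_i(f)=\pi(f,Q_i)-v(b)$. These functions are Borel and uniformly bounded. Let $L$ be the nonnegative cone of $\ell^1$, with norm $|\cdot|$ and unit vectors $e_i$. For nonzero $y\in L$, define
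$$P_y=\frac1{|y|}\sum_iy_iQ_i,\qquad g(y)=\sum_iy_i\,a_i(b(P_y)).$$
Then $g(y)=|y|\,[\pi(b(P_y),P_y)-v(b)]\ge0$.

*Step 1: An envelope inequality.* For nonzero $y,z\in L$,
$$|y|\,\|P_y-P_z\|\le\frac12\left|y-\frac{|y|}{|z|}z\right|\le\frac12\Big(|y-z|+\big||z|-|y|\big|\Big)\le|y-z|.$$
Apply (3) with $P=P_y$ and $Q=P_z$, and multiply by $|y|$. This gives
$$g(y)\ge g(z)+\sum_i(y_i-z_i)\,a_i(b(P_z))-\eta|y-z|. \tag{A2}$$
Since $y$ and $z$ can be interchanged, $g$ is Lipschitz.

*Step 2: A measurable rule.* Let $L^\circ$ be the Borel set of $z\in L$ with all coordinates positive. Consider the pairs $(z,f)\in L^\circ\times\mathcal A$ satisfying
$$a_i(f)\ge\frac{g(z)-g(z-re_i)}r-\eta\quad\text{for all }i\text{ and all rational }r\in(0,z_i). \tag{A3}$$
They form a Borel set, which contains $(z,b(P_z))$ by (A2). Let $\sigma:L^\circ\to\mathcal A$ be a universally measurable selection from it.

*Step 3: Perturbation.* Let $\xi\in L^\circ$ have independent coordinates, with $\xi_i$ uniform on $(0,2^{-i})$. The function $H(x)=Eg(x+\xi)$ is nonnegative and Lipschitz on the complete space $L$. Choose $x$ by Ekeland's principle with $\varepsilon=v(b)-\eta-c$.

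Fix $i$. A Lipschitz function of one variable is differentiable almost everywhere. By Fubini's theorem, the partial derivative $\partial_ig(x+\xi)$ therefore exists almost surely. Bounded convergence yields
$$E\,\partial_ig(x+\xi)=\lim_{r\downarrow0}\frac{H(x+re_i)-H(x)}r\ge-\varepsilon.$$
By (A3), $a_i(\sigma(x+\xi))\ge\partial_ig(x+\xi)-\eta$ almost surely. So the law $\zeta$ of $\sigma(x+\xi)$ satisfies $\pi(\zeta,Q_i)\ge v(b)-\eta-\varepsilon=c$ for every $i$. ∎

The next lemma makes no assumption about incentives. Its first step is the familiar Cantor–Bendixson device of discarding all small open sets.

**Lemma A2.** *Let $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$ be nonempty compact convex subsets of $\Delta(\Omega)$, with union $\Lambda$. Suppose that for every countable $D\subseteq\Lambda$, some $\zeta\in Z$ satisfies $\pi(\zeta,P)\ge c$ for all $P\in D$. Then some $\bar\zeta\in Z$ satisfies $\pi(\bar\zeta,P)\ge c$ for all $P\in\Lambda$.*

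*Proof:*

*Step 1: Discarding strategies.* Call $Y\subseteq Z$ *negligible* if there is a countable $D\subseteq\Lambda$ such that each $\zeta\in Y$ has $\pi(\zeta,P)<c$ for some $P\in D$. Countable unions of negligible sets are negligible. By hypothesis, $Z$ is not negligible.

Let $Z_0$ be the union of all negligible open sets. Since $Z$ has a countable base, $Z_0$ is negligible. Hence $Z^*=Z\setminus Z_0$ is closed and nonempty.

No nonempty relatively open set $O\subseteq Z^*$ is negligible. Otherwise $O\cup Z_0$ would be a negligible open subset of $Z$ larger than $Z_0$. Taking $D$ to be a singleton, we obtain for every such $O$:
$$\text{for each }P\in\Lambda\text{ there is a }\zeta\in O\text{ with }\pi(\zeta,P)\ge c. \tag{A4}$$

*Step 2: Splitting an open set.* Fix such an $O$ and an integer $k\ge1$. By (A1) and (A4), for each $P\in\Lambda_k$ there are $\zeta\in O$ and $m\ge k$ with $\pi_{k,m}(\zeta,P)>c-1/k$. Finite mixing gives finitely many $\zeta_j\in O$, integers $m_j\ge k$, and probabilities $p_j$ such that
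$$\sum_jp_j\,\pi_{k,m_j}(\zeta_j,P)>c-1/k\quad\text{for all }P\in\Lambda_k.$$

Choose a relatively open neighborhood $O_j\subseteq Z^*$ of each $\zeta_j$, with diameter at most $1/k$ and closure contained in $O$. Because $\pi_{k,m_j}$ is jointly continuous and $\Lambda_k$ is compact, we can take $O_j$ so small that
$$\pi_{k,m_j}(\zeta,P)\ge\pi_{k,m_j}(\zeta_j,P)-1/k\quad\text{for all }\zeta\in O_j,\ P\in\Lambda_k.$$
Since $\pi_k\ge\pi_{k,m_j}$, it follows that
$$\sum_jp_j\inf_{\zeta\in O_j}\pi_k(\zeta,P)\ge c-2/k\quad\text{for all }P\in\Lambda_k. \tag{A5}$$

*Step 3: Iteration.* Start with $O^0=Z^*$. At stage $k$, split $O^{k-1}$ as in Step 2, and let $O^k$ be the $j$th resulting set with probability $p_j$. This defines a random branch of a finitely branching tree. By completeness, the sets along each branch have exactly one common point $\zeta^\infty$. It depends continuously on the branch.

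Define $\bar\zeta(A)=E\,\zeta^\infty(A)$ for Borel $A\subseteq\mathcal A$. Condition on the first $k-1$ stages and apply (A5). As $\zeta^\infty\in O^k$, we get
$$\pi_k(\bar\zeta,P)=E\,\pi_k(\zeta^\infty,P)\ge c-2/k\quad\text{for all }P\in\Lambda_k.$$
Each $P\in\Lambda$ belongs to $\Lambda_k$ for all large $k$. By (A1), $\pi(\bar\zeta,P)\ge c$. ∎

*Proof of Proposition 1 for closed convex classes:* Such a class is compact and contains all countable mixtures of its elements. Choose $c$ strictly between $v(b)-\eta-\rho$ and $v(b)-\eta$. Lemma A1 verifies the hypothesis of Lemma A2 with $\Lambda_k=\Theta$ for all $k$. Hence $V(\bar\zeta)\ge c$ for some $\bar\zeta$. ∎

*Proof of Proposition 3:* Since $U\ge0$, inequality (6) is immediate if $v(b)\le\eta$. Otherwise fix $0<c<v(b)-\eta$ and let
$$\Gamma=\{(f,\zeta)\in\mathcal A\times Z:\pi(\zeta,\delta_s)\ge c\text{ for all }s\in K(f)\}.$$
For $f\in\mathcal A$, the compact convex set $\Delta(K(f))$ lies in $\Theta$, because $\Theta$ is a standard. By Lemmas A1 and A2, the section of $\Gamma$ at $f$ is nonempty.

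We claim that $(f,\zeta)\in\Gamma$ if and only if for every $k$ there is an $m\ge k$ such that
$$\int W_{k,m}(f',h)\,d\zeta(f')>c-1/k\quad\text{for all }h\in S^m\text{ with }P_f(h)>0. \tag{A6}$$
Sufficiency follows from (A1). For necessity, fix $k$. The open sets $\{s:\pi_{k,m}(\zeta,\delta_s)>c-1/k\}$ increase with $m$ and cover the compact set $K(f)$, so one of them contains it. Every history with $P_f(h)>0$ extends to a path in $K(f)$, and (A6) follows.

The claim shows that $\Gamma$ is Borel. Let $f\mapsto\zeta_f$ be a universally measurable selection from it. Given $\nu\in\Delta(\mathcal A)$, put $\bar\zeta=\int\zeta_f\,d\nu(f)$. As $U\ge0$,
$$\pi(\bar\zeta,P)\ge c\int P(K(f))\,d\nu(f)\quad\text{for every }P.$$
Taking the infimum over $P\in\Theta$ and the supremum over $\nu$ gives $w\ge c\,\kappa(\Theta)$. Letting $c\uparrow v(b)-\eta$ proves (6).

For a normalized solvable contract, (6) gives $v-w\le(1-\kappa(\Theta))v\le1-\kappa(\Theta)$. The normalized falsification contract has $v=1$ and $w=\kappa(\Theta)$, so it attains the bound. ∎

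*Proof of Proposition 1 for the falsifiable class:* A positive affine change of payoffs normalizes the contract and rescales $\eta$ and the premium by the same factor. By Proposition 3, it suffices to show that $\kappa(\Theta)=1$. This is Proposition 1 of OS, and we recall a version of their construction.

Divide time into consecutive blocks of lengths $\ell_j$, with $\sum_jn^{-\ell_j}\le\varepsilon$. Draw words $x_j\in S^{\ell_j}$ independently and uniformly. Announce the process whose blocks are independent, with block $j$ uniform on $S^{\ell_j}\setminus\{x_j\}$. This process is falsifiable. A given path contradicts it only if its $j$th block equals $x_j$ for some $j$, which has probability at most $\varepsilon$. ∎

*Computation of $\kappa(\Theta_\alpha)$:* The set $\Theta_\alpha$ is Borel, because
$$\lambda(\operatorname{supp}P)=\inf_t\,n^{-t}\,\#\{h\in S^t:P(h)>0\}.$$
It is clearly a standard. For any $\nu$, Fubini's theorem gives a path $s$ with $\nu\{f:s\in K(f)\}\le1-\alpha$. Since $\delta_s\in\Theta_\alpha$, we have $\kappa(\Theta_\alpha)\le1-\alpha$.

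Conversely, identify $S$ with the integers modulo $n$, so that $\Omega$ is a compact group with Haar measure $\lambda$. Let $K$ consist of the base-$n$ expansions of numbers in $[0,1-\alpha]$. It is closed and nonempty, and $\lambda(K)=1-\alpha$. Choose a process with support $K$, and translate it by a $\lambda$-distributed element of $\Omega$. The translate belongs to $\Theta_\alpha$, and its support contains any given path with probability $1-\alpha$. ∎

**Remark A1.** The following variant of the test in Olszewski and Sandroni (2009) shows that Proposition 1 fails for lower limits of partial sums. Let $\Theta=\Delta(\Omega)$. Call one outcome white, and let $\tau_k$ be the date of the $k$th nonwhite outcome. Let $m_k(P)$ be the least $m$ with $P(m<\tau_k<\infty)\le2^{-k}$.

Set $U_t(f,s)=0$ if, for some $k$, we have $t=\tau_k(s)$ and $\tau_j(s)>m_j(P_f)$ for all $j\le k$. Set $U_t(f,s)=1$ otherwise. Then $\liminf_tU_t$ equals $0$ when $m_k(P_f)<\tau_k<\infty$ for all $k$, and equals $1$ otherwise. The former event is $P_f$-null, so honesty is optimal and yields $1$.

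Given $\zeta$ and $\varepsilon>0$, choose increasing dates $t_k$ with $\zeta\{f:m_k(P_f)\ge t_k\}\le\varepsilon2^{-k}$. On a path that is nonwhite exactly at these dates, $\zeta$ earns at most $\varepsilon$. The premium is therefore $1$.

### C. Proof of Proposition 2

We add a rebate to the simple refutation contract of OS. Fix $\varepsilon\in(0,1)$. Let $\tau$ be the date of the first nonwhite outcome, and put $R_m=\{m<\tau<\infty\}$. These sets decrease to the empty set. Let $m(P)$ be the least $m$ with $P(R_m)\le\varepsilon$, and write $R^P=R_{m(P)}$.

Pay $\eta P_f(R^{P_f})$ at date zero, and charge $\eta$ at date $\tau$ if $R^{P_f}$ occurs. This is a refutation contract, and
$$\pi(f_Q,P)=\eta\,[Q(R^Q)-P(R^Q)].$$
Truth-telling therefore always yields zero and is $\eta$-stable.

Given $\zeta$, choose $m$ with $\zeta\{f:m(P_f)\le m\}\ge1-\varepsilon$. Each of the three classes contains a $P$ with $P(R_m)\ge1-\varepsilon$. In the unrestricted and falsifiable cases, take a point mass in $R_m$. In the exchangeable case, take an i.i.d. process in which white has probability $p<1$ with $p^m\ge1-\varepsilon$. Then
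$$\pi(\zeta,P)\le\eta\,[\varepsilon-(1-\varepsilon)^2]\le-\eta(1-3\varepsilon).$$
The premium is at least $\eta(1-3\varepsilon)$, which exceeds $\eta-\rho$ for small $\varepsilon$. ∎

### D. Proof of Propositions 4 and 5

*Proof of Proposition 4:* In a refutation contract, $\hat U_t$ is nonincreasing in $t$. Hence $\pi_k=\pi_{k,k}$ is continuous, and $\pi(\zeta,\cdot)$ is upper semicontinuous by (A1).

Take a weak\*-dense sequence $(Q_i)$ in $\Theta$ and any $c<v(b)-\eta$. Lemma A1 gives a $\zeta$ for which the closed set $\{P:\pi(\zeta,P)\ge c\}$ contains every $Q_i$. This set therefore contains $\Theta$, and $w\ge c$. ∎

*Proof of Proposition 5(i):* Write $X$ as an increasing union of nonempty compact sets $K_k$, and put $\Lambda_k=\Delta(K_k)$. For $c<v(b)-\eta$, Lemmas A1 and A2 give a $\bar\zeta$ with $\pi(\bar\zeta,\cdot)\ge c$ on every $\Lambda_k$. Each $P\in\Delta(X)$ is the total variation limit of the conditional processes $P(\cdot\mid K_k)$. Since $U$ is bounded, $\pi(\bar\zeta,P)\ge c$. ∎

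For strict incentives we use the quadratic score of Glenn W. Brier (1950):
$$B(f,s)=\sum_{t\ge1}2^{-t}\Big[1-\frac12\sum_{h\in S^t}\big(P_f(h)-\mathbf 1\{s_t=h\}\big)^2\Big].$$
Each bracket lies in $[0,1]$, so $B$ defines a normalized verification contract. Expanding the squares gives, for every process $P$ and theory $f$,
$$E^PB(f_P,s)-E^PB(f,s)=\frac12\sum_{t\ge1}2^{-t}\sum_{h\in S^t}\big(P(h)-P_f(h)\big)^2. \tag{A7}$$
The right side is positive unless $P_f=P$.

*Proof of Proposition 5(ii):* By Hurewicz's theorem, there is a homeomorphism $\varphi$ from $\mathbb N^{\mathbb N}$ onto a relatively closed subset of $X$. For each $k$, the Borel sets $\varphi(\{x:x_k>m\})$ decrease to the empty set as $m$ grows. Let $m_k(P)$ be the least $m$ for which this set has $P$-probability at most $2^{-k}$. The function $m_k$ is Borel. The set
$$N(P)=\varphi\big(\{x:x_k>m_k(P)\text{ for all }k\}\big)$$
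is $P$-null and relatively closed in $X$.

Pay Bob $1$ at the first date $t\ge1$, if any, at which $C(s_t)$ is disjoint from $N(P_f)$. Make no other transfers.

These transfers are Borel in $f$. Indeed, by continuity of $\varphi$, the cylinder $C(h)$ meets $N(P)$ if and only if some finite sequence $(x_1,\ldots,x_j)$ has two properties: $x_k>m_k(P)$ for all $k\le j$, and $\varphi$ maps all its infinite extensions into $C(h)$. This is a countable union of Borel conditions on $P$.

Because $N(P_f)$ is closed in $X$,
$$U(f,s)=\mathbf 1\{s\notin N(P_f)\}\quad\text{for all }s\in X.$$
Truth-telling thus yields the maximal payoff $1$.

Given $\zeta$ and $\varepsilon>0$, choose each $x_k$ so that $\zeta\{f:m_k(P_f)\ge x_k\}\le\varepsilon2^{-k}$. The path $s=\varphi(x)$ lies in $X$, and $\pi(\zeta,\delta_s)\le\varepsilon$. Hence $w=0$ and the premium is $1$.

Finally, for $\gamma\in(0,1)$, the contract $(1-\gamma)U+\gamma B$ is a normalized verification contract. It is strictly truthful by (A7). It has $v\ge1-\gamma$ and $w\le\gamma$, so its premium is at least $1-2\gamma$. ∎

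### E. Proof of Proposition 6

*(i)* We first show that the falsifiable class is dense in $\Delta(\Omega)$ in total variation. Fix $P$ and $\varepsilon\in(0,1)$, and list all finite histories as $h_1,h_2,\ldots$. Since $n\ge2$, each $h_j$ has an extension $h_j'$ with $P(h_j')\le\varepsilon2^{-j}$. Conditioning $P$ on the complement of $\bigcup_jC(h_j')$ gives a falsifiable process within distance $\varepsilon$ of $P$.

The function $G(P)=\sup_{f\in\mathcal A}\pi(f,P)$ is Lipschitz in total variation. It therefore has the same infimum $v^*$ over $\Theta$ as over $\Delta(\Omega)$. Clearly $w\le v^*$.

Fix $c<v^*$. In a verification contract, $\hat U_t\uparrow U$. So for each $P\in\Delta(\Omega)$ there are $f\in\mathcal A$ and $t$ with $E^P\hat U_t(f,s)>c$. These expectations are continuous and affine in $P$. Finite mixing, together with $\hat U_t\le U$, gives a finitely supported $\zeta$ with $\pi(\zeta,P)>c$ for all $P$. Thus $w=v^*$.

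*(ii)* By symmetry, $B(f_\lambda,s)$ equals a constant $\beta$. Charge $\beta$ at date zero and then pay the quadratic score, so that $U=B-\beta$. This is a strictly truthful verification contract.

The process $\lambda$ is not falsifiable, so $P_f\ne\lambda$ for every $f\in\mathcal A$. Two applications of (A7) give
$$\pi(f,P_f)>0\quad\text{and}\quad\pi(f,\lambda)<0\qquad\text{for every }f\in\mathcal A.$$
For any $\zeta$ we therefore have $\pi(\zeta,\lambda)<0$, so $\pi(\zeta,\delta_s)<0$ for some path $s$. The point mass $\delta_s$ is falsifiable, and hence $V(\zeta)<0$. ∎
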